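\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Om}{\Omega}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Memory-Type Null Controllability for Wave Equations: a Hardy Condition on the Control Region, and Nonsmooth Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of steering to zero, at a given time, the displacement, the velocity and the memory term of a wave equation with a space-independent kernel, by an $L^2$ control with moving support. L\"u, Zhang and Zuazua treated data in $(H^2\cap H^1_0)\times H^1_0$ and $C^3$ kernels subject to a nonvanishing condition. They assumed that the support meets every ray and stays over every point for a uniformly positive time (the MGCC). We keep the condition on the rays and let the control be active at all times. For the same kernels, and for supports that visit all points outside a set of zero capacity, we replace the uniform time by a necessary and sufficient condition: the reciprocal of the time spent over each point must be a weight in a Hardy inequality. A corresponding criterion holds for all data spaces down to the energy space, which is controllable under the MGCC. We also show that, under the MGCC, their conclusion holds for all continuous, and even integrable, kernels whose section at the final time is integrable and vanishes on no interval. In this class their loss of one derivative is optimal. Finally, for Lipschitz kernels whose final section is piecewise $C^3$ with one corner, the support need not move, provided that it meets every ray both before and after the corner.
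\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B05, 93B07, 35L05, 35R09, 26D10.

\medskip

\noindent{\bf Key Words}. Wave equations with memory, memory-type null controllability, moving control, Hardy inequality, capacity, nonsmooth kernels.

\section{Introduction}

We are concerned with the controlled wave equation
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_{tt}-\Delta y+\int_0^tM(t,s)y(s)\,ds=\chi_Ou &\mbox{in } Q=(0,T)\times\Om,\\[2mm]
y=0 &\mbox{on } (0,T)\times\partial\Om,\\[1mm]
y(0)=y_0,\quad y_t(0)=y_1 &\mbox{in }\Om.
\end{array}
\right.
\end{equation}
The set $\Om\subset\R^d$ is bounded, open and connected, with $C^\infty$ boundary. As usual in geometric control, we assume that no ray has a contact of infinite order with $\partial\Om$. The control region $O$ is a relatively open subset of $(0,T)\times\overline\Om$, with sections $O(t)=\{x\in\Om\mid(t,x)\in O\}$, and $u\in L^2(O)$. The kernel $M$ is a real Borel function on $D=\{(t,s)\mid 0\le s\le t\le T\}$. Throughout,
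\[
M\in L^1(D),\qquad m:=M(T,\cdot)\in L^1(0,T).
\]
The aim is to choose $u$ so that
\begin{equation}\label{target}
y(T)=0,\qquad y_t(T)=0,\qquad \int_0^TM(T,s)y(s)\,ds=0.
\end{equation}

L\"u, Zhang and Zuazua \cite[Theorem 3.1]{LZZ} obtained \eqref{target} for data in $(H^2(\Om)\cap H^1_0(\Om))\times H^1_0(\Om)$, which is one derivative above the energy space. They assumed that
\begin{equation}\label{A1}
M\in C^3([0,T]^2),\qquad M(t,0)M(T,t)\ne0\quad\mbox{for all }t\in[0,T],
\end{equation}
and that $O$ satisfies the Moving Geometric Control Condition (MGCC): it meets every ray, and it stays over every point of $\Om$ during a time interval whose length is bounded from below.

Suppose that $O$ meets every ray and, for simplicity, that $O(t)\neq\emptyset$ for all $t\in(0,T)$. We improve this theorem as follows.
\begin{itemize}
\item[i)] Let $\tau(x)$ be the total time that the control spends over $x$. For a class of kernels containing \eqref{A1}, and if the points never visited form a set of zero capacity, we show that the conclusion of \cite{LZZ} holds \emph{if and only if}
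\[
\int_\Om\frac{|\phi|^2}{\tau}\,dx\le C\int_\Om|\nabla\phi|^2\,dx,\qquad\forall\,\phi\in H^1_0(\Om).
\]
We also give the criterion for each larger data space in the Sobolev scale, down to the energy space. Under the MGCC, no derivative is lost for these kernels.
\item[ii)] Under the MGCC, the conclusion of \cite{LZZ} holds for every integrable kernel such that $m$ vanishes on no interval. Subject to this condition on $m$, this solves the problem on continuous kernels raised in \cite[Section 6]{LZZ}. For continuous kernels, the loss of one derivative cannot be reduced in general.
\item[iii)] Let $M$ be Lipschitz and let $m$ be piecewise $C^3$ with one corner. If $O$ meets every ray both before and after the corner, then the conclusion of \cite{LZZ} holds with no covering condition. In particular, the support may be fixed.
\end{itemize}

The control of the pair $(y,y_t)$ alone in the presence of memory is a classical subject; see \cite{Kim,Pandolfi}. The third condition in \eqref{target} was introduced in \cite{CZZ}, and the use of moving supports against non-propagating modes goes back to \cite{MRR,CRZ}. After \cite{LZZ}, memory terms in the principal part were treated by the moment method in \cite{BM,BW}, in one dimension and for supports moving at constant speed. For heat equations with analytic memory, Wang, Zhang and Zuazua \cite{WZZ2} showed that a two-sided observability inequality is equivalent to $\mathop{\rm ess\,inf}\tau>0$. This is the closest precedent of our criterion, and it corresponds to our endpoint case of finite energy data. For heat equations with space-dependent kernels, see the negative results of \cite{SV}. We know of no earlier result on \eqref{target} in which $\tau$ may degenerate or $M$ is merely continuous.

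We borrow the following tools. The only microlocal input is the observability theorem for free waves on moving domains of \cite{LLTT}. The compactness-uniqueness scheme is that of \cite{BLR}, and the idea of letting $\Delta$ act on the invisible solutions comes from \cite{LZZ}. Our splitting of the adjoint state into a travelling part and a standing part is in the spirit of the flow decomposition of \cite{WZZ1}.

Let $A=-\Delta$ with domain $H^2(\Om)\cap H^1_0(\Om)$, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\varphi_j$. Let $\cF$ be the linear span of the $\varphi_j$. For $r\in\R$, let $\cH^r$ be the completion of $\cF$ for the norm $|v|_r=|A^{r/2}v|_{L^2(\Om)}$. Thus $\cH^2=D(A)$, $\cH^1=H^1_0(\Om)$ and $\cH^{-1}=H^{-1}(\Om)$. Put
\[
X^r=\cH^r\times\cH^{r-1},\qquad Y^r=C([0,T];\cH^r)\cap C^1([0,T];\cH^{r-1}).
\]
We give $X^r$ its Hilbert norm and set $|v|_{Y^r}=\sup_t|(v(t),v_t(t))|_{X^r}$. The transpose of the memory operator is
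\[
(Kv)(t)=\int_t^TM(s,t)v(s)\,ds.
\]
We write $|g|_{BV}$ for the sum of the supremum of $|g|$ and the total variation of $g$ on $[0,T]$.

\begin{proposition}\label{wp}
Let $r\in\R$, $(v_0,v_1)\in X^r$, $F\in L^1(0,T;\cH^{r-1})$, $g\in BV([0,T])$ and $f\in\cH^{r-2}$. Then the problem
\[
v_{tt}+Av+Kv=F+gf,\qquad (v(T),v_t(T))=(v_0,v_1),
\]
has a unique solution in $Y^r$, and
\[
|v|_{Y^r}\le C\big(|(v_0,v_1)|_{X^r}+|F|_{L^1(0,T;\cH^{r-1})}+|g|_{BV}|f|_{r-2}\big).
\]
Likewise, \eqref{sys} has a unique solution in $Y^1$ for $(y_0,y_1)\in X^1$ and $u\in L^2(O)$.
\end{proposition}

The proof is in the Appendix.

\begin{definition}
Let $\theta\in[0,1]$. We call \eqref{sys} \emph{memory-type null controllable in $X^{1+\theta}$} if for each $(y_0,y_1)\in X^{1+\theta}$ some $u\in L^2(O)$ achieves \eqref{target}.
\end{definition}

The notion studied in \cite{LZZ} is the case $\theta=1$, while $\theta=0$ corresponds to the energy space.

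Section \ref{s2} describes the kernels and a necessary condition on single modes. The main results are stated in Section \ref{s3}. Section \ref{s4} reduces controllability to a relaxed observability inequality and a regularity property, and these are established in Section \ref{s5}. Section \ref{s6} contains comments and open problems.

\section{Assumptions on the memory kernels}\label{s2}

We work with three classes of kernels.
\begin{itemize}
\item[(K1)] $M$ is Lipschitz on $D$, $m\in C^3([0,T])$, and $m(t)\ne0$ for all $t\in[0,T]$.
\item[(K2)] There is no nonempty open subinterval of $(0,T)$ on which $m=0$ almost everywhere.
\item[(K3)] $M$ is Lipschitz on $D$ and, for some $t_0\in(0,T)$, the function $m$ is of class $C^3$ on $[0,t_0]$ and on $[t_0,T]$, with $\kappa:=m'(t_0+)-m'(t_0-)\neq0$.
\end{itemize}
Clearly \eqref{A1} implies (K1), which implies (K2). No nonvanishing condition is placed on $M(\cdot,0)$. The class (K2) contains the singular kernels $(t-s)^{-\gamma}$ with $0<\gamma<1$.

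If the control may be switched off, a single mode can obstruct controllability. Consider the open set $\Pi=\{t\in(0,T)\mid O(t)\ne\emptyset\}$ and the following condition.
\begin{itemize}
\item[(U)] Let $\lambda$ be an eigenvalue of $A$ and $c\in\R$. If $a\in W^{2,1}(0,T)$ solves
\begin{equation}\label{ode}
a''+\lambda a+Ka+cm=0
\end{equation}
and vanishes on $\Pi$, then $a(0)=a'(0)=0$.
\end{itemize}

\begin{remark}\label{remU}
Condition (U) holds for every kernel if $0\in\overline\Pi$, because $a\in C^1([0,T])$. In particular, \emph{it is automatic when the control is active at all times}. It also holds if $\Pi$ contains an interval $(T-\e,T)$ on which $m$ is not almost everywhere zero. Indeed, then $c=a(T)=a'(T)=0$, so that $a\equiv0$.
\end{remark}

We shall see that (U) is always necessary. It does not follow from \eqref{A1} and the MGCC.

\begin{example}
Let $0<t_1<t_2<t_3<T$ and $O=(t_1,t_2)\times\overline\Om$, and let $\lambda$ be an eigenvalue of $A$. For $a\in C^\infty([0,T])$ put $g=-(a''+\lambda a+\int_t^Ta\,ds)$. Choose $a$ such that $a(0)=1$, $a=0$ on $[t_1,t_2]$, and $g\equiv0$, $a\not\equiv0$ on $[t_3,T]$. By adding to $a$ a function in $C_c^\infty(0,t_1)$, we arrange that $g(0)=0$. Take $\eta\in C_c^\infty(t_3,T)$ with $\int\eta a\,dt=1$, and let $M(t,s)=1+\eta(t)g(s)$. Then $M$ is smooth and $M(t,0)=M(T,t)=1$. Since $Ka=\int_t^Ta\,ds+g$, the function $a$ solves \eqref{ode} with $c=0$, and (U) fails.
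\end{example}

Thus \cite[Theorem 3.1]{LZZ} has to be read for controls that are active at all times or, more generally, under (U).

\section{Geometric conditions and the main results}\label{s3}

The adjoint equation is
\begin{equation}\label{adj}
p_{tt}+Ap+Kp+mq_0=0,\qquad (p(T),p_t(T))=(p_0,p_1).
\end{equation}
The next statement is the duality principle of \cite{CZZ,LZZ} in our scale of spaces. We recall its proof in the Appendix.

\begin{proposition}\label{dual}
System \eqref{sys} is memory-type null controllable in $X^{1+\theta}$ if and only if, for some $C>0$,
\begin{equation}\label{obs}
|(p(0),p_t(0))|_{X^{-\theta}}\le C|p|_{L^2(O)},\qquad\forall\,(p_0,p_1,q_0)\in\cF^3.
\end{equation}
\end{proposition}

Taking $p=a(t)\varphi_j$ in \eqref{obs} shows that (U) is necessary.

By a ray we mean a generalized geodesic $t\mapsto x(t)\in\overline\Om$ of unit speed, as in \cite{BLR,LLTT}.

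\begin{definition}
A relatively open set $U\subset(0,T)\times\overline\Om$ satisfies the \emph{GCC} if for each ray there is $t\in(0,T)$ with $(t,x(t))\in U$. Following \cite{LZZ}, it satisfies the \emph{MGCC} if in addition
\[
L_U:=\inf_{x\in\Om}\ \sup\{t_2-t_1\mid (t_1,t_2)\times\{x\}\subset U\}>0.
\]
\end{definition}

The time spent over $x$ and the set of visited points are
\[
\tau(x)=\int_0^T\chi_O(t,x)\,dt,\qquad \Om_O=\bigcup_{0<t<T}O(t).
\]
The case $M\equiv1$ suggests what should replace the condition $L_O>0$. If \eqref{target} holds, integration of \eqref{sys} over $(0,T)$ gives
\[
\int_0^T\chi_Ou\,dt=-y_1+\int_0^T(T-s)y(s)\,ds.
\]
By the Cauchy--Schwarz inequality, the left hand side is square integrable for the measure $dx/\tau$. The last term is a smoother perturbation, so one expects every admissible velocity $y_1$ to have the same property. This leads to the Hardy inequality
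\begin{equation}\label{hardy}
\int_\Om\frac{|\phi(x)|^2}{\tau(x)}\,dx\le C|\phi|_\theta^2,\qquad\forall\,\phi\in\cH^\theta.
\end{equation}
We consider it under the qualitative covering condition
\begin{equation}\label{cov}
C_c^\infty(\Om_O)\mbox{ is dense in }H^1_0(\Om).
\end{equation}
This means that $\Om\setminus\Om_O$ has zero capacity, and it implies that $\tau>0$ almost everywhere. It holds, of course, if every point of $\Om$ is visited.

\begin{theorem}\label{T1}
Assume {\rm(K1)}, and let $O$ satisfy the GCC and \eqref{cov}. Let $\theta\in[0,1]$. Then \eqref{sys} is memory-type null controllable in $X^{1+\theta}$ if and only if {\rm(U)} and \eqref{hardy} hold.
\end{theorem}

For $\theta=0$, inequality \eqref{hardy} says that $\mathop{\rm ess\,inf}\tau>0$. The MGCC gives $\Om_O=\Om$ and $\tau\ge L_O$, whence the following consequence.

\begin{corollary}\label{cor}
Under {\rm(K1)}, {\rm(U)} and the MGCC, system \eqref{sys} is memory-type null controllable in $H^1_0(\Om)\times L^2(\Om)$.
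\end{corollary}

\begin{remark}
Let $\theta=1$, as in \cite{LZZ}. By Maz'ya's criterion \cite[Chapter 2]{Mazya}, inequality \eqref{hardy} is equivalent to
\[
\int_E\frac{dx}{\tau(x)}\le C\,\mathrm{cap}(E,\Om)\qquad\mbox{for all compact }E\subset\Om,
\]
where $\mathrm{cap}(E,\Om)=\inf\{|\phi|_1^2\mid\phi\in C_c^\infty(\Om),\ \phi\ge1\mbox{ on }E\}$. For $d\geq3$ it holds if $1/\tau\in L^{d/2}(\Om)$, or if $\tau(x)\ge c|x-x_0|^2$ for some $x_0\in\Om$ and $c>0$. In the latter case the control need never visit $x_0$.
\end{remark}

Put $\varrho(x)=\mathrm{dist}(x,\partial\Om)$. We shall use the classical fact that a function $v\in H^1(\Om)$ lies in $H^1_0(\Om)$ if and only if $v/\varrho\in L^2(\Om)$, and that then $|v/\varrho|_0\le C|v|_1$.

\begin{example}
If $\tau$ is comparable to $\varrho^\gamma$ with $\gamma\geq0$, then \eqref{hardy} holds exactly when $\gamma\le2\theta$. Sufficiency follows from $|\varrho^{-\theta}\phi|_0\le C|\phi|_\theta$, which is obtained by interpolation. For necessity, use bumps of width $\e$ at distance $\e$ from $\partial\Om$, which satisfy $|\phi|_\theta\le C\e^{-\theta}|\phi|_0$.

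For instance, let $\Om=(0,1)$, $T>2$ and $0<\ell<1$, and let an interval slide from one end of $\Om$ to the other:
\[
O(t)=(vt,vt+\ell),\qquad v=(1-\ell)/T.
\]
Each ray visits both endpoints during $(0,T)$, so the GCC holds. Here $\tau$ is comparable to $\varrho$, so the MGCC fails. Under (K1), the system is memory-type null controllable in $X^{1+\theta}$ if and only if $\theta\ge1/2$.
\end{example}

Our second result requires no smoothness of the kernel.

\begin{theorem}\label{T2}
{\rm i)} Under {\rm(K2)}, {\rm(U)} and the MGCC, system \eqref{sys} is memory-type null controllable in $X^2=(H^2(\Om)\cap H_0^1(\Om))\times H^1_0(\Om)$.

{\rm ii)} Suppose in addition that $m$, extended by zero, satisfies
\begin{equation}\label{nik}
\int_\R|m(t+\e)-m(t)|\,dt\le C\e^\alpha,\qquad\forall\,\e>0,
\end{equation}
for some $\alpha\in(0,1]$. Then controllability holds in $X^{1+\theta}$ for $1-\alpha<\theta\le1$, and also for $\theta=0$ if $\alpha=1$.

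{\rm iii)} For each $\alpha\in[0,1)$ there are a positive kernel $M\in C^\alpha([0,T]^2)$ and a region $O$, satisfying {\rm(U)} and the MGCC, such that \eqref{sys} is not memory-type null controllable in $X^{1+\theta}$ for any $\theta\in[0,1-\alpha)$.
\end{theorem}

Condition \eqref{nik} holds if $m\in C^\alpha([0,T])$, and it holds with $\alpha=1$ if $m$ has bounded variation. In part iii), $\alpha=0$ stands for continuous kernels.

Under (K1), controllability forces $\tau>0$ almost everywhere, whatever the region $O$ (Remark \ref{fixed}). A corner in $m$ removes this obstruction.

\begin{theorem}\label{T3}
Assume {\rm(K3)} and {\rm(U)}. Suppose that each of the sets $O^-=O\cap\{t<t_0\}$ and $O^+=O\cap\{t>t_0\}$ satisfies the GCC. Then \eqref{sys} is memory-type null controllable in $X^2$. If moreover $m(0)\ne0$ and $\tau$ vanishes on a set of positive measure, then $X^2$ cannot be replaced by $X^{1+\theta}$ with $\theta<1$.
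\end{theorem}

\begin{example}
Let $M(t,s)=c+\max\{1-(t-s)/\ell,\,0\}$ with $c\in\R$. Let $\omega\subset\overline\Om$ be relatively open, and suppose that every ray meets $\omega$ in every open time interval of length $T_0$. If $\ell\ge T_0$ and $T\ge\ell+T_0$, then Theorem \ref{T3} applies to the fixed region $O=(0,T)\times\omega$, with $t_0=T-\ell$.
\end{example}

\section{Reduction to a relaxed observability inequality}\label{s4}

Elements of $\cH^r$ define distributions on $\Om$, on which $A$ acts as $-\Delta$. Identities ``in $O$'' are understood in the sense of distributions on $O\cap Q$, and similarly for other sets.

A \emph{free wave} is a solution of $W_{tt}+AW=0$ on $\R$. Its norms $|(W(t),W_t(t))|_{X^r}$ do not depend on $t$. The function $\widetilde W=-A^{-1}W_t$ is again a free wave, and
\begin{equation}\label{prim}
\widetilde W_t=W,\qquad|\widetilde W|_{Y^{r}}=|W|_{Y^{r-1}}.
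\end{equation}
We use \cite[Theorem 1.8$'$]{LLTT} in the following form. Under our assumptions on $\Om$, let $B\subset(0,T)\times\overline\Om$ be relatively open, and suppose that for some $T'<T$ every ray meets $B$ at a time in $(0,T')$. Then
\begin{equation}\label{lltt}
|W|_{Y^0}\le C|W|_{L^2(B)}\qquad\mbox{for all free waves }W\in Y^0.
\end{equation}

The next lemma says that a wave is still observed, up to a lower order term, when an unknown standing profile is added to the measurement.

\begin{lemma}\label{box}
Let $U$ satisfy the GCC. There are $\delta\in(0,1)$ and finitely many open intervals $J_k$ and relatively open sets $E_k\subset\overline\Om$ with the following properties. If $J_k'$ is the $\delta$-neighbourhood of $J_k$, then $J_k'\times E_k\subset U$, and \eqref{lltt} holds for $B=\bigcup_kJ_k\times E_k$. Moreover, let $W\in Y^0$ be a free wave.

{\rm i)} If $z$ is Lipschitz on $[0,T]$, then for all $g_k\in L^2(E_k)$,
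\[
|W|_{Y^0}\le C\sum_k|W-z(t)g_k(x)|_{L^2(J_k\times E_k)}+C|W|_{Y^{-1}},
\]
with $C$ independent of $W$ and of the $g_k$.

{\rm ii)} If $W_t\in L^2(J_k'\times E_k)$ for all $k$, then $W\in Y^1$.
\end{lemma}

\begin{proof}
The rays, restricted to $[0,T]$, form a compact set for uniform convergence; see \cite[Section 24.3]{Hor}. Each ray meets an open box $J\times E$ whose closure lies in $U$, and the rays that meet a given box form an open set. Hence finitely many such boxes meet all rays. This gives $\delta$ and \eqref{lltt}.

i) Let $P_k$ be the orthogonal projection of $L^2(J_k)$ onto the span of $z|_{J_k}$, acting in the variable $t$. On $J_k\times E_k$ we have
\[
W=(I-P_k)(W-zg_k)+P_kW.
\]
Integrating by parts and using \eqref{prim}, we get
\[
|P_kW|_{L^2(J_k\times\Om)}\le C\Big|\int_{J_k}z\widetilde W_t\,dt\Big|_0\le C|\widetilde W|_{Y^0}=C|W|_{Y^{-1}}.
\]
Now apply \eqref{lltt}.

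ii) For $0<\e<\delta$, the free waves $\e^{-1}(W(\cdot+\e)-W)$ are bounded in $L^2(B)$, hence in $Y^0$. Their data at $t=0$ converge in $X^{-1}$ to $(W_t(0),-AW(0))$. This pair therefore lies in $X^0$, which means that $W\in Y^1$.
\end{proof}

It is convenient to reparametrize the solutions of \eqref{adj}. Fix real numbers $c_0,c_1,r_0,r_1$. For $\xi=(\xi_0,\xi_1,f)$, let $p_\xi$ be the solution with
\[
p_0=\xi_0-c_0f,\qquad p_1=\xi_1-c_1f,\qquad q_0=Af.
\]
This change of parameters is a bijection of $\cF^3$. Put
\[
Z^r=X^{r_0+r}\times\cH^{r_1+r},\qquad N=\{\xi\in Z^0\mid p_\xi=0\mbox{ in }O\},
\]
and let $N^\perp$ be the orthogonal complement of $N$ in $Z^0$.

\begin{proposition}\label{cu}
Assume {\rm(U)} and the following three properties:
\begin{itemize}
\item[\rm(a)] $|(p_\xi(0),\partial_tp_\xi(0))|_{X^{-\theta}}\le C|\xi|_{Z^0}$ for all $\xi\in\cF^3$;
\item[\rm(b)] $|\xi|_{Z^0}\le C\big(|p_\xi|_{L^2(O)}+|\xi|_{Z^{-1}}\big)$ for all $\xi\in\cF^3$;
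\item[\rm(c)] $N\subset Z^2$.
\end{itemize}
Then $N\subset\cF^3$, we have $p_\xi(0)=\partial_tp_\xi(0)=0$ for $\xi\in N$, and
\begin{equation}\label{full}
|\xi|_{Z^0}\le C|p_\xi|_{L^2(O)},\qquad\forall\,\xi\in\cF^3\cap N^\perp.
\end{equation}
Consequently, \eqref{sys} is memory-type null controllable in $X^{1+\theta}$.
\end{proposition}

\begin{proof}
By Proposition \ref{wp}, the map $\xi\mapsto p_\xi$ is continuous from $Z^0$ to some $Y^r$. So $N$ is closed in $Z^0$. By (c) and the closed graph theorem, the norms of $Z^0$ and $Z^2$ are equivalent on $N$. Since $Z^2$ embeds compactly in $Z^0$, the dimension of $N$ is finite.

If $\xi\in N$, then $A\xi\in Z^0$ and $p_{A\xi}=-\Delta p_\xi=0$ in $O$. Thus $A$ is a symmetric operator on $N$, and $N$ has a basis of eigenvectors. Let $\xi$ be one of them, with eigenvalue $\lambda$. Its components lie in $\ker(A-\lambda)\subset\cF$, and so does $p_\xi(t)$ for every $t$. Eigenfunctions are analytic in the connected set $\Om$, so $p_\xi(t)=0$ for $t\in\Pi$. For each $\varphi\in\ker(A-\lambda)$, the function $a(t)=(p_\xi(t),\varphi)_{L^2(\Om)}$ therefore vanishes on $\Pi$. It solves \eqref{ode} with $c=(q_0,\varphi)_{L^2(\Om)}$. By (U), we get $p_\xi(0)=\partial_tp_\xi(0)=0$.

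If \eqref{full} fails, there are $\xi^n\in\cF^3\cap N^\perp$ with $|\xi^n|_{Z^0}=1$ and $|p_{\xi^n}|_{L^2(O)}\to0$. A subsequence converges weakly in $Z^0$, and strongly in $Z^{-1}$, to an element of $N\cap N^\perp=\{0\}$. This contradicts (b).

Finally, $\cF^3=N\oplus(\cF^3\cap N^\perp)$, and the component in $N$ contributes to neither side of \eqref{obs}. Hence (a) and \eqref{full} give \eqref{obs}.
\end{proof}

\section{Proofs of the main results}\label{s5}

Throughout this section we write $p=p_\xi$.

\subsection{Proof of Theorem \ref{T1}}\label{s51}

Take $c_0=m(T)$, $c_1=m'(T)$ and $Z^r=X^r\times\cH^{r-\theta}$. By (K1), the function $n=m''+Km$ is Lipschitz. Let $w$ be the free wave with data $(\xi_0,\xi_1)$ at time $T$, and let $R$ solve
\begin{equation}\label{Req}
R_{tt}+AR+KR=nf-Kw,\qquad R(T)=R_t(T)=0.
\end{equation}
Substitution in \eqref{adj} shows that
\begin{equation}\label{split}
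p=h-mf,\qquad\mbox{where }h=w+R.
\end{equation}
By Proposition \ref{wp}, for every $r\in\R$,
\begin{equation}\label{Rest}
|R|_{Y^r}\le C\big(|f|_{r-2}+|w|_{Y^{r-1}}\big).
\end{equation}

\medskip\noindent{\bf Step 1. The dual form of the Hardy inequality.}
Inequality \eqref{hardy} is equivalent to
\begin{equation}\label{dh}
|f|_{-\theta}\le C|\tau^{1/2}f|_0,\qquad\forall\,f\in L^2(\Om).
\end{equation}
Indeed, \eqref{hardy} implies \eqref{dh} by the Cauchy--Schwarz inequality. Conversely, \eqref{dh} with $f=\phi/(\tau+\e)$ gives
\[
\int_\Om\frac{\phi^2}{\tau+\e}\,dx\le|\phi|_\theta|f|_{-\theta}\le C|\phi|_\theta\Big(\int_\Om\frac{\phi^2}{\tau+\e}\,dx\Big)^{1/2},
\]
and \eqref{hardy} follows as $\e\downarrow0$.

\medskip\noindent{\bf Step 2. Necessity.}
Assume \eqref{obs}. We already know that (U) holds. Take $\xi=(0,0,f)$ with $f\in\cF$. Then $w=0$, and $|h|_{Y^0}\le C|f|_{-2}$ by \eqref{Rest}. Since $m(0)\ne0$, it follows from \eqref{obs} and \eqref{split} that
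\begin{equation}\label{relH}
|f|_{-\theta}\le C\big(|\tau^{1/2}f|_0+|f|_{-2}\big).
\end{equation}
By density, this holds for all $f\in L^2(\Om)$.

Suppose that \eqref{dh} fails. Then there are $f_k\in L^2(\Om)$ with $|f_k|_{-\theta}=1$ and $|\tau^{1/2}f_k|_0\to0$. A subsequence converges in $\cH^{-2}$ to some $f\in\cH^{-\theta}\subset H^{-1}(\Om)$, and $f\ne0$ by \eqref{relH}. As $O$ is open, $\tau$ is locally bounded away from zero on $\Om_O$. Hence $f$ vanishes on $C_c^\infty(\Om_O)$, which contradicts \eqref{cov}.

\medskip
From now on we assume (U) and \eqref{hardy}, and we check the hypotheses of Proposition \ref{cu}. Property (a) follows at once from \eqref{split} and \eqref{Rest}.

\medskip\noindent{\bf Step 3. Property (b).}
Let $\xi\in\cF^3$. Since $\theta\le1$, estimate \eqref{Rest} gives $|R|_{Y^0}\le C|\xi|_{Z^{-1}}$. We have $w-mf=p-R$. Lemma \ref{box} i), with $U=O$, $z=m$ and $g_k=f$, therefore yields
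\[
|w|_{Y^0}\le C\big(|p|_{L^2(O)}+|\xi|_{Z^{-1}}\big).
\]
With the wave under control, we can use the whole of $O$ to observe $f$. By \eqref{dh} and $\min|m|>0$,
\[
|f|_{-\theta}\le C|mf|_{L^2(O)}=C|w+R-p|_{L^2(O)}\le C\big(|p|_{L^2(O)}+|\xi|_{Z^{-1}}\big).
\]
This proves (b).

\medskip\noindent{\bf Step 4. Property (c).}
Here we need bounds that do not deteriorate where $\tau$ is small. They rest on two observations. First, \eqref{cov} implies that
\begin{equation}\label{P}
g\in H^{-1}(\Om)\ \mbox{ and }\ g|_{\Om_O}\in L^2(\Om_O)\quad\Longrightarrow\quad g\in L^2(\Om).
\end{equation}
Indeed, $g$ and the zero extension of $g|_{\Om_O}$ agree on a dense subspace of $H^1_0(\Om)$. Second, if $v\in H^1(0,T;L^2(\Om))$, then almost everywhere
\[
|v(t,x)|\le v^*(x):=\int_0^T\big(T^{-1}|v(s,x)|+|v_t(s,x)|\big)\,ds,\qquad\mbox{and }v^*\in L^2(\Om).
\]

Let $\xi\in N$. Then $w\in Y^0$ and $f\in H^{-1}(\Om)$, so $R\in Y^1$ by \eqref{Rest}. We have $h=mf$ in $O$. Hence, for every nonempty open box $J\times E\subset O$,
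\begin{equation}\label{avg}
f=\frac1{|J|}\int_J\frac{h(t)}{m(t)}\,dt\qquad\mbox{in }E.
\end{equation}
In particular, $f\in L^2(E_k)$ for the sets $E_k$ of Lemma \ref{box}. Thus $w_t=m'f-R_t$ belongs to $L^2(J_k'\times E_k)$. By Lemma \ref{box} ii), $w\in Y^1$, and so $h\in Y^1$. Now \eqref{avg} gives $|f|\le h^*/\min|m|$ almost everywhere in $\Om_O$, regardless of the length of $J$. By \eqref{P}, $f\in L^2(\Om)$.

We repeat the argument one level higher. By \eqref{Rest}, $R\in Y^2$, and by \eqref{Req}, $R_{tt}\in L^2(Q)$. So $w_{tt}=m''f-R_{tt}$ is square integrable on $O$. Lemma \ref{box} ii), applied to $w_t$, gives $w\in Y^2$. Therefore $h\in C^1([0,T];H^1_0(\Om))$, and both $\nabla h$ and $h/\varrho$ belong to $H^1(0,T;L^2(\Om))$. From \eqref{avg} we obtain $f\in H^1_{\rm loc}(\Om_O)$ and
\[
|\nabla f|\le C(\nabla h)^*,\qquad |f|/\varrho\le C(h/\varrho)^*\qquad\mbox{a.e. in }\Om_O.
\]
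Applying \eqref{P} to the derivatives $\partial_if\in H^{-1}(\Om)$, we find that $f\in H^1(\Om)$. Since $\Om\setminus\Om_O$ is a null set, we also have $f/\varrho\in L^2(\Om)$. Hence $f\in H^1_0(\Om)$.

Finally, as $p=0$ in $O$, equation \eqref{adj} reads $m\Delta f=Kp$ in $O$. The kernel is bounded and $p\in L^2(Q)$. So, in $\Om_O$, the distribution $\Delta f$ is a function with
\[
|\Delta f(x)|\le C\int_0^T|p(s,x)|\,ds,
\]
and the right hand side is in $L^2(\Om)$. Applying \eqref{P} to $\Delta f\in H^{-1}(\Om)$, we get $f\in\cH^2$. Thus $\xi\in X^2\times\cH^2\subset Z^2$, and Proposition \ref{cu} completes the proof. \qed

\begin{remark}\label{fixed}
The derivation of \eqref{relH} used neither the GCC nor \eqref{cov}. If $\tau=0$ on a set $S$ of positive measure, then \eqref{relH} makes the norms $|\cdot|_{-\theta}$ and $|\cdot|_{-2}$ equivalent on the infinite dimensional space $L^2(S)$. This is impossible, because $\cH^{-\theta}$ embeds compactly in $\cH^{-2}$. Under (K1), controllability therefore requires $\tau>0$ almost everywhere.
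\end{remark}

\subsection{Proof of Theorem \ref{T2}}

When $m$ is rough, the splitting \eqref{split} is not available. We reverse the order of the argument: first we recover $f$ from time averages of $p$, and only then the wave.

Take $c_0=c_1=0$ and $Z^r=X^{r-1}\times\cH^r$. Write $p=w+R$, where $w$ is the free wave with data $(\xi_0,\xi_1)$ at time $T$ and
\begin{equation}\label{Req2}
R_{tt}+AR=-mAf-Kp,\qquad R(T)=R_t(T)=0.
\end{equation}
Proposition \ref{wp}, used with and without memory, gives
\begin{equation}\label{est2}
|p|_{Y^{r-1}}\le C|\xi|_{Z^r},\qquad |R|_{Y^{r-1}}\le C\big(|f|_r+|\xi|_{Z^{r-1}}\big).
\end{equation}

\medskip\noindent{\bf Proof of i).}
Property (a) with $\theta=1$ is contained in \eqref{est2}.

Divide $(0,T)$ into open intervals $I_l$ of equal length at most $L_O/3$, and put
\[
\omega_l=\{x\in\Om\mid \overline{I_l}\times\{x\}\subset O\}.
\]
These finitely many sets are open. They cover $\Om$, because each open subinterval of $(0,T)$ longer than $2L_O/3$ contains some $\overline{I_l}$. By (K2), there are $\psi_l\in C_c^\infty(I_l)$ with $\int\psi_lm\,dt=1$. Put
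\[
\zeta_l(t)=\psi_l''(t)+\int_0^tM(t,s)\psi_l(s)\,ds,\qquad F_l=-A^{-1}\int_0^T\zeta_l(t)p(t)\,dt.
\]
Then $\zeta_l\in L^1(0,T)$. We multiply \eqref{adj} by $\psi_l$, integrate in $t$ and apply $A^{-1}$. Together with \eqref{est2}, this yields
\begin{equation}\label{Fl}
f=F_l-\int_0^T\psi_l(t)p(t)\,dt,\qquad |F_l|_{r+1}\le C|\xi|_{Z^r}.
\end{equation}

To prove (b), let $\xi\in\cF^3$. Taking the norm of $L^2(\omega_l)$ in \eqref{Fl} and summing over $l$, we obtain
\begin{equation}\label{fest}
|f|_0\le C\big(|p|_{L^2(O)}+|\xi|_{Z^{-1}}\big).
\end{equation}
Let $\widetilde w=-A^{-1}w_t$ and $G(t)=-\int_t^TR\,ds$, so that $(\widetilde w+G)_t=p$. Integration of \eqref{Req2} gives
\[
AG(t)=-R_t(t)+\int_t^T(mAf+Kp)\,ds.
\]
By \eqref{est2}, it follows that $|G|_{L^2(Q)}\le C(|f|_0+|\xi|_{Z^{-1}})$. Take the boxes of Lemma \ref{box} for $U=O$, and let $g_k$ be the mean of $\widetilde w+G$ over $J_k$. Poincar\'e's inequality in $t$ shows that
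\[
|\widetilde w+G-g_k|_{L^2(J_k\times E_k)}\le C|p|_{L^2(O)}.
\]
Lemma \ref{box} i) with $z=1$, and \eqref{prim}, now give
\[
|w|_{Y^{-1}}=|\widetilde w|_{Y^0}\le C\big(|p|_{L^2(O)}+|f|_0+|\xi|_{Z^{-1}}\big).
\]
With \eqref{fest}, this is (b).

To prove (c), let $\xi\in N$. By \eqref{Fl}, we have $f=F_l$ in $\omega_l$, with $F_l\in H^1_0(\Om)$. Hence $f\in H^1_{\rm loc}(\Om)$ and
\[
|\nabla f|+|f|/\varrho\le\sum_l\big(|\nabla F_l|+|F_l|/\varrho\big)\qquad\mbox{a.e. in }\Om.
\]
The right hand side is in $L^2(\Om)$, so $f\in H^1_0(\Om)$. Then $R\in Y^0$ by \eqref{est2}. Since $\widetilde w\in Y^0$ and $\widetilde w_t=w=-R$ in $O$, Lemma \ref{box} ii) gives $\widetilde w\in Y^1$. Thus $\xi\in Z^1$.

Now $F_l\in\cH^2$, whence $\Delta f\in L^2(\Om)$ and $f\in\cH^2$. Then $R\in Y^1$, and $w_t=-R_t$ in $O$. Lemma \ref{box} ii) gives $w\in Y^1$, so $\xi\in Z^2$. Part i) follows from Proposition \ref{cu}.

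\medskip\noindent{\bf Proof of ii).}
As in Proposition \ref{cu}, it suffices to bound $|(p(0),p_t(0))|_{X^{-\theta}}$ uniformly for $\xi\in\cF^3\cap N^\perp$ with $|p|_{L^2(O)}\le1$. By \eqref{full} and \eqref{est2}, we then have $|f|_0+|p|_{Y^{-1}}\le C$. Split $R=R_1+R_2$ according to the two source terms $-mAf$ and $-Kp$ in \eqref{Req2}. Then $|R_2|_{Y^0}\le C$.

For $\nu>0$, condition \eqref{nik} gives
\[
\Big|\int_0^Tm(t)e^{i\nu t}dt\Big|\le\frac12\int_\R|m(t+\pi/\nu)-m(t)|\,dt\le C\nu^{-\alpha}.
\]
Hence Duhamel's formula, applied to each mode, shows that
\[
|(R_1(0),\partial_tR_1(0))|_{X^{\alpha-1}}\le C|f|_0\le C.
\]

It remains to estimate $w$. Extend $R_1$ by zero for $t>T$. For $0<\e<\delta$, write $v^\e(t)=\e^{-1}\int_t^{t+\e}v\,ds$. The function $R_1^\e$ solves the wave equation on $(0,T)$ with source $-m^\e Af$ and zero final data. Since $m^\e(T)=0$, condition \eqref{nik} gives $|m^\e|_{BV}\le C\e^{\alpha-1}$. By Proposition \ref{wp} without memory, $|R_1^\e|_{Y^0}\le C\e^{\alpha-1}$. On the set $B$ of Lemma \ref{box}, the free wave $w^\e$ equals $p^\e-R_1^\e-R_2^\e$, and $|p^\e|_{L^2(B)}\le C|p|_{L^2(O)}$. So \eqref{lltt} yields
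\[
|w^\e|_{Y^0}\le C\e^{\alpha-1}.
\]
Let $e_j$ be the $Y^0$ norm of the $j$th mode of $w$. Averaging multiplies it by $|\sin\beta|/\beta$, where $\beta=\e\sqrt{\lambda_j}/2$. This factor is at least $1/2$ if $\e\sqrt{\lambda_j}\le1$. Therefore
\[
\sum_{\sqrt{\lambda_j}\le\Lambda}e_j^2\le C\Lambda^{2(1-\alpha)},\qquad\forall\,\Lambda>1/\delta.
\]
If $\theta>1-\alpha$, summation over dyadic blocks gives $|w|_{Y^{-\theta}}^2=\sum_j\lambda_j^{-\theta}e_j^2\le C$. If $\alpha=1$, letting $\Lambda\to\infty$ gives $|w|_{Y^0}\le C$. This proves \eqref{obs} in both cases.

\medskip\noindent{\bf Proof of iii).}
Choose $\nu_k=\sqrt{\lambda_{j_k}}$, $k\geq1$, such that $\nu_k\ge2^{k^2}$ and $\nu_{k+1}\ge2\nu_k$. Take a nonzero $\eta\in C_c^\infty(0,T/2)$ with $0\le\eta\le1/2$, and put
\[
M(t,s)=m(s)=1+\eta(s)\sum_{k\ge1}2^{-k}\nu_k^{-\alpha}\cos(\nu_ks),\qquad O=(T/2,T)\times\overline\Om.
\]
The series converges in $C^\alpha$, and $m\ge1/2$. The MGCC is clear, and (U) holds by Remark \ref{remU}.

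Let $p=a_k(t)\varphi_{j_k}$ solve \eqref{adj} with $(p_0,p_1,q_0)=(0,0,\varphi_{j_k})$. Proposition \ref{wp} with $r=1$ gives $|a_k|\le C\nu_k^{-1}$ on $[0,T]$. On $[T/2,T]$, the function $a_k$ is the same as for the kernel $M\equiv1$. So Proposition \ref{wp} with $r=2$ and $g=-1$ gives $|a_k|\le C\nu_k^{-2}$ there. Hence \eqref{obs} would imply $|a_k'(0)|\le C\nu_k^{\theta-1}$.

On the other hand, by Duhamel's formula,
\[
a_k'(0)=\int_0^T(m+Ka_k)\cos(\nu_kt)\,dt=2^{-k-1}\nu_k^{-\alpha}\int_0^T\eta\,dt+O(\nu_k^{-1}).
\]
Here the oscillating terms have been integrated by parts, using $|\nu_l-\nu_k|\ge\nu_k/2$ for $l\ne k$. We would get $2^{-k}\le C\nu_k^{\theta+\alpha-1}$ for all $k$. This is false if $\theta<1-\alpha$. \qed

\subsection{Proof of Theorem \ref{T3}}

At the corner, the standing part of $p$ emits a wave, and we observe $f$ through this wave.

Take $c_0=m(T)$, $c_1=m'(T)$ and $Z^r=X^r\times\cH^{r-1}$. Let $w^+$ be the free wave with data $(\xi_0,\xi_1)$ at time $T$, and define a second free wave by
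\[
w^-(t)=w^+(t)+\kappa A^{-1/2}\sin\big((t_0-t)A^{1/2}\big)f.
\]
Since $|w^--w^+|_{Y^r}=|\kappa|\,|f|_{r-1}$ and $\kappa\neq0$, we have
\begin{equation}\label{eqv}
C^{-1}|\xi|_{Z^r}\le|w^+|_{Y^r}+|w^-|_{Y^r}\le C|\xi|_{Z^r}.
\end{equation}
Let $w=w^-$ on $[0,t_0]$ and $w=w^+$ on $[t_0,T]$. Then $w$ is continuous, and $w_t$ has the jump $\kappa f$ at $t_0$. So $w-mf$ is of class $C^1$ in time. Let $n=m''+Km$, with $m''$ taken pointwise away from $t_0$. By (K3), $n$ has bounded variation. Define $R$ by \eqref{Req}. Substitution in \eqref{adj} and Proposition \ref{wp} give
\begin{equation}\label{split3}
p=w+R-mf,\qquad |R|_{Y^{r+1}}\le C|\xi|_{Z^r}.
\end{equation}
Property (a) with $\theta=1$ follows.

For $\xi\in\cF^3$, apply Lemma \ref{box} i) to $w^\pm$, with $U=O^\pm$, $z=m$ and $g_k=f$. We find that
\[
|w^\pm|_{Y^0}\le C\big(|p|_{L^2(O)}+|\xi|_{Z^{-1}}\big).
\]
By \eqref{eqv}, this is (b).

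Let $\xi\in N$. Then $R\in Y^1$. On each box $J_k'\times E_k$ that Lemma \ref{box} associates with $O^\pm$, the product $mf=w^\pm+R$ is square integrable. So either $m\equiv0$ on $J_k'$ or $f\in L^2(E_k)$. In both cases, $m'f$ and $m''f$ are square integrable on the box. There $w^\pm_t=m'f-R_t$, and Lemma \ref{box} ii) gives $w^\pm\in Y^1$. By \eqref{eqv}, $\xi\in Z^1$.

Hence $f\in L^2(\Om)$, $R\in Y^2$ and, by \eqref{Req}, $R_{tt}\in L^2(Q)$. On the boxes, $w^\pm_{tt}=m''f-R_{tt}$. Lemma \ref{box} ii) gives $w^\pm\in Y^2$, that is, $\xi\in Z^2$. This is (c), and Proposition \ref{cu} gives controllability in $X^2$.

For the last assertion, assume \eqref{obs} and take $\xi=(0,0,f)$ with $f\in\cF$. By \eqref{eqv} and \eqref{split3}, $\sup_t|w(t)+R(t)|_0\le C|f|_{-1}$. Since $m(0)\neq0$, we get
\[
|f|_{-\theta}\le C\big(|\tau^{1/2}f|_0+|f|_{-1}\big),
\]
and this extends to all $f\in L^2(\Om)$. As in Remark \ref{fixed}, this is impossible if $\theta<1$ and $\tau$ vanishes on a set of positive measure. \qed

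\section{Further comments and open problems}\label{s6}

\begin{itemize}
\item In \cite{LZZ}, the energy of $p$ at $t=0$ is bounded by an $H^2$ norm of the observation, and it is asked in \cite[Section 6]{LZZ} whether a lower Sobolev norm suffices. Under the hypotheses of Corollary \ref{cor} it does:
\[
|p(0)|_{H^1_0(\Om)}+|p_t(0)|_{L^2(\Om)}\le C|p|_{H^1(O)},\qquad\forall\,(p_0,p_1,q_0)\in X^2\times\cH^2.
\]
To see this, use the notation of Subsection \ref{s51} with $\theta=0$. By density and Proposition \ref{cu}, we may take $\xi\in\cF^3\cap N^\perp$. Then \eqref{full} and \eqref{Rest} give $|f|_0+|R|_{Y^1}\le C|p|_{L^2(O)}$. Applying \eqref{lltt} to $w_t=p_t+m'f-R_t$, we get $|w|_{Y^1}\le C|p|_{H^1(O)}$. Finally, $m\nabla f=\nabla h-\nabla p$ and $\tau\ge L_O$ yield $|f|_1\le C|p|_{H^1(O)}$. The claim follows from \eqref{split}.

\item Both implications of Theorem \ref{T1} use \eqref{cov}. By Remark \ref{fixed}, under (K1) and the GCC the only case left open is that of a set $\Om\setminus\Om_O$ of zero measure and positive capacity, such as a hypersurface. The profile $f$ of an invisible solution might jump across such a set, and we cannot show that $N$ is invariant under $A$.

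\item For kernels that are merely continuous, Theorem \ref{T2} gives a sufficient geometric condition only. Theorem \ref{T3} shows that a necessary and sufficient one must take the singularities of $m$ into account. We have not treated the endpoint $\theta=1-\alpha$, $0<\alpha<1$, in Theorem \ref{T2} ii).

\item Our results concern the three conditions \eqref{target}. As explained in \cite[Section 2]{LZZ}, these keep the solution at rest after time $T$ for kernels such as $e^{\beta(t-s)}$, but not for general kernels. In particular, Theorem \ref{T3} does not assert that a fixed control brings the system to rest.

\item We use throughout that the memory commutes with $A$. It would be interesting to know for which kernels depending on $x$ the criterion \eqref{hardy} remains valid.
\end{itemize}

\section{Appendix: Proofs of two auxiliary results}

\subsection{Proof of Proposition \ref{wp}}

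Let first $M=0$. The contributions of $(v_0,v_1)$ and $F$ are bounded by the usual energy estimate. With $\nu=\sqrt{\lambda_j}$, the source $gf$ contributes to the $j$th mode the $j$th coefficient of $f$ multiplied by
\[
b_j(t)=\int_t^T\frac{\sin\nu(s-t)}{\nu}\,g(s)\,ds.
\]
One integration by parts gives $\nu^2|b_j(t)|+\nu|b_j'(t)|\le C|g|_{BV}$. So the corresponding series converges in $Y^r$, with the stated bound.

For general $M$, the problem reads $v=v^0-\mathcal Sv$. Here $v^0$ is the solution for $M=0$, and $\mathcal Sv$ solves the wave equation with source $Kv$ and zero final data. The function $k(t)=\int_t^T|M(s,t)|\,ds$ is integrable. Writing $\|v\|_t=\sup_{t\le s\le T}|(v(s),v_t(s))|_{X^r}$, we have
\[
\|\mathcal Sv\|_t\le C\int_t^Tk(s)\|v\|_s\,ds.
\]
By induction, the norm of $\mathcal S^l$ on $Y^r$ is at most $(C|k|_{L^1(0,T)})^l/l!$. Hence $I+\mathcal S$ is invertible. The forward problem reduces to the backward one by the change of variable $t\mapsto T-t$. \qed

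\subsection{Proof of Proposition \ref{dual}}

Let $(p_0,p_1,q_0)\in\cF^3$, and let $(\cdot,\cdot)$ be the inner product of $L^2(\Om)$. Only finitely many modes of $p$ are nonzero. Integration by parts and Fubini's theorem give
\[
(y_t(T),p_0)-(y(T),p_1)-\Big(\int_0^Tmy\,dt,\;q_0\Big)=(y_1,p(0))-(y_0,p_t(0))+\int_Oup\,dx\,dt.
\]
So \eqref{target} holds if and only if
\begin{equation}\label{mom}
\int_Oup\,dx\,dt=(y_0,p_t(0))-(y_1,p(0)),\qquad\forall\,(p_0,p_1,q_0)\in\cF^3.
\end{equation}

Suppose that \eqref{obs} holds and $(y_0,y_1)\in X^{1+\theta}$. The right hand side of \eqref{mom} is then a well defined linear functional of $p|_O$, bounded for the norm of $L^2(O)$. The Hahn--Banach and Riesz theorems provide $u$.

Conversely, suppose that \eqref{mom} can be solved for every $(y_0,y_1)\in X^{1+\theta}$. Then the set of pairs $(p(0),p_t(0))$ with $|p|_{L^2(O)}\le1$ is weakly bounded in $X^{-\theta}$. By the uniform boundedness principle it is bounded, and \eqref{obs} follows by homogeneity. \qed

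\begin{thebibliography}{99}

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch. {\it Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}. SIAM J. Control Optim. {\bf 30} (1992), 1024--1065.

\bibitem{BM} U.~Biccari and S.~Micu. {\it Null-controllability properties of the wave equation with a second order memory term}. J. Differential Equations {\bf 267} (2019), 1376--1422.

\bibitem{BW} U.~Biccari and M.~Warma. {\it Null-controllability properties of a fractional wave equation with a memory term}. arXiv:1901.10194.

\bibitem{CRZ} F.~W.~Chaves-Silva, L.~Rosier and E.~Zuazua. {\it Null controllability of a system of viscoelasticity with a moving control}. J. Math. Pures Appl. {\bf 101} (2014), 198--222.

\bibitem{CZZ} F.~W.~Chaves-Silva, X.~Zhang and E.~Zuazua. {\it Controllability of evolution equations with memory}. SIAM J. Control Optim. {\bf 55} (2017), 2437--2459.

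\bibitem{Hor} L.~H\"ormander. {\sl The Analysis of Linear Partial Differential Operators III}. Springer, Berlin, 1985.

\bibitem{Kim} J.~U.~Kim. {\it Control of a second-order integro-differential equation}. SIAM J. Control Optim. {\bf 31} (1993), 101--110.

\bibitem{LLTT} J.~Le Rousseau, G.~Lebeau, P.~Terpolilli and E.~Tr\'elat. {\it Geometric control condition for the wave equation with a time-dependent observation domain}. Anal. PDE {\bf 10} (2017), 983--1015.

\bibitem{LZZ} Q.~L\"u, X.~Zhang and E.~Zuazua. {\it Null controllability for wave equations with memory}. J. Math. Pures Appl. {\bf 108} (2017), 500--531. arXiv:1507.02359.

\bibitem{MRR} P.~Martin, L.~Rosier and P.~Rouchon. {\it Null controllability of the structurally damped wave equation with moving control}. SIAM J. Control Optim. {\bf 51} (2013), 660--684.

\bibitem{Mazya} V.~Maz'ya. {\sl Sobolev Spaces with Applications to Elliptic Partial Differential Equations}. Second edition. Springer, Heidelberg, 2011.

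\bibitem{Pandolfi} L.~Pandolfi. {\sl Distributed Systems with Persistent Memory. Control and Moment Problems}. Springer, Cham, 2014.

\bibitem{SV} D.~A.~Souza and R.~Vanlaere. {\it Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory}. arXiv:2612.26463.

\bibitem{WZZ1} G.~Wang, Y.~Zhang and E.~Zuazua. {\it Flow decomposition for heat equations with memory}. J. Math. Pures Appl. {\bf 158} (2022), 183--215.

\bibitem{WZZ2} G.~Wang, Y.~Zhang and E.~Zuazua. {\it Observability for heat equations with time-dependent analytic memory}. Arch. Ration. Mech. Anal. {\bf 248} (2024), Paper No. 115.

\end{thebibliography}

\end{document}
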